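# Second order density estimation on an arbitrary bounded set using positive delta sequences

Claude

*Autonomous unpublished manuscript*

Let $\Omega\subset R^d$ be a known bounded Borel set of positive measure, with no condition on its boundary. By averaging histograms with at most $m^d$ cells, we obtain a nonnegative delta sequence whose bias, for restrictions to $\Omega$ of $C^2(R^d)$ functions, is $O(m^{-2})$ in every $L^p$, $p<\infty$, and $O(m^{-2d/(d+1)})$ in $L^\infty$. The resulting estimator is linear, is always a density, and has integrated mean square error $O(n^{-4/(4+d)})$ for densities of this smoothness. Among nonnegative kernels with $\iint\delta_m^2\le m^d$, the first exponent cannot be improved for any $\Omega$, and the second cannot be improved for some $\Omega$.

*AMS subject classifications.* Primary 62G07; secondary 41A25, 41A36.

*Key words and phrases:* Density estimation, delta sequences, averaged histograms, boundary bias.

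**1. Introduction.** Kernel, histogram and orthogonal series estimators of a density $f$ all have the form

$$\hat f(x)=\frac1n\sum_{j=1}^n\delta_m(x,X_j),\tag{1.1}$$

where $\{\delta_m\}$ is a delta sequence. See Walter and Blum (1979) and, for $d$ variables, Susarla and Walter (1981), referred to below as SW. For positive sequences SW obtain a mean square rate of at best $n^{-2/(2+d)}$, and for faster rates they use sequences which change sign. On the whole of $R^d$, an even nonnegative kernel removes the linear term of the bias and gives $n^{-4/(4+d)}$ (Cacoullos (1966)). However, the histogram of Example 2.3 of SW is defined on an *arbitrary* compact set. Such a set need have no symmetry, and all of its points may be boundary points. We ask whether the histogram rate can be improved there without giving up positivity.

We show that it can. Every bounded Borel set $\Omega$ of positive measure carries a nonnegative, symmetric, normalized delta sequence for which (1.1) has integrated mean square error $O(n^{-4/(4+d)})$ whenever $f$ is the restriction to $\Omega$ of a $C^2(R^d)$ function. The density need not vanish at the boundary, and the constants do not involve the regularity of $\Omega$. The uniform bias behaves differently: in the worst case it obeys the second order law of dimension $d+1$. The sequence depends on $\Omega$, and it comes from a minimax argument, not from a closed formula.

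Section 2 constructs averages of histograms for an arbitrary measure of bounded support. Section 3 modifies them so that they are of positive type, in the sense of SW, at every interior point. Section 4 shows that the two exponents are exact, and Section 5 applies the results to $\hat f$. Earlier work is compared with ours in the remarks following the theorems.

Throughout, all sets and functions are Borel, and $|A|$ is the Lebesgue measure of $A$. The letters $C$ and $c$ denote positive constants depending only on $d$ and on any subscripts shown. After a change of scale, $\Omega$ lies in the closed unit ball. We remove a null set from $\Omega$ so that every ball centered in $\Omega$ meets $\Omega$ in positive measure. Nothing is removed if $\Omega$ is open.

**2. Averages of histograms.** In this section $\mu$ is any probability measure on the closed unit ball, and $K$ is its support.

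DEFINITION 2.1. For a kernel $\delta\ge0$ on $K\times K$, put

$$D(x)=\int(y-x)\,\delta(x,y)\,d\mu(y),\qquad S(x)=\int|y-x|^2\,\delta(x,y)\,d\mu(y).$$

The *bias function* of $\delta$ is

$$B(x)=\Big|\int\delta(x,y)\,d\mu(y)-1\Big|+|D(x)|+S(x).$$

By Taylor's formula, $|\int\delta(x,y)f(y)\,d\mu(y)-f(x)|\le C_fB(x)$ for every $f\in C^2(R^d)$.

EXAMPLE 2.1. Let $\mathcal P$ be a finite partition of $K$ into cells of positive measure. Its *histogram kernel* is

$$\delta_{\mathcal P}(x,y)=\sum_{A\in\mathcal P}I_A(x)I_A(y)/\mu(A).$$

This is Example 2.3 of SW, normalized, and with no restriction on the shape of the cells. Any average $\delta$ of histogram kernels having at most $m^d$ cells is symmetric and satisfies

$$0\le\delta(x,y)\le\delta(x,x),\qquad\int\delta(x,y)\,d\mu(y)=1,\qquad\int\delta(x,x)\,d\mu(x)\le m^d.\tag{2.1}$$

In particular $\iint\delta^2\,d\mu\,d\mu\le m^d$. This quantity controls the integrated variance of (1.1).

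We want the vectors $D_{\mathcal P}(x)$ to cancel when they are averaged over $\mathcal P$. By duality, it will be enough to find one good partition for each assignment of a direction $e(x)$ to the points $x$. The following lemma does this.

LEMMA 2.1. *Let $G$ be a finite subset of the unit ball, let $e:G\to R^d$ satisfy $|e|\le1$, and let $0<h\le1$. Put*

$$Q(x,y)=e(x)\cdot(y-x)+|y-x|^2.$$

(i) *$G$ can be divided into at most $Ch^{-d}$ cells so that $Q(x,y)+Q(y,x)\le h^2/4$ whenever $x$ and $y$ are in the same cell.*

(ii) *$G$ can be divided into at most $Ch^{-d-1}$ cells so that $Q(x,y)\le12h^2$ whenever $x$ and $y$ are in the same cell.*

PROOF. Fix a division of the ball of radius 4 into at most $Ch^{-d}$ sets of diameter at most $h$, which we call boxes.

For (i), let $z(x)=3x-e(x)$, and group the points according to the box containing $z(x)$. Within a group,

$$Q(x,y)+Q(y,x)=(z(y)-z(x))\cdot(y-x)-|y-x|^2\le\tfrac14|z(y)-z(x)|^2\le h^2/4.$$

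For (ii), group the points with $|e(x)|\le h$ according to the box containing $x$. In these groups $Q\le2h^2$. Each other point belongs to one of the classes $\{a<|e|\le2a\}$, where $a=h,2h,4h,\dots$ and $a<1$. Fix such a class and write $\theta=e/|e|$. Then

$$Q(x,y)\le\frac{|e(x)|}{a}\,Q_a(x,y),\qquad Q_a(x,y)=a\theta(x)\cdot(y-x)+|y-x|^2,$$

so it suffices to arrange that $Q_a\le6h^2$.

Group the points of the class according to the box containing $z(x)=x-a\theta(x)/4$, and fix a point $z_0$ of that box. Since $a\theta(x)=4(x-z_0)+4(z_0-z(x))$, we have, within a group,

$$\begin{aligned}Q_a(x,y)&\le2\{|y-z_0|^2-|x-z_0|^2\}-|y-x|^2+4h|y-x|\\&\le2\{|y-z_0|^2-|x-z_0|^2\}+4h^2.\end{aligned}$$

On the group, $|x-z_0|$ is within $h$ of $a/4$. Hence $|x-z_0|^2$ ranges over an interval of length at most $ah+4h^2\le5ah$. Divide the group into at most $6a/h$ cells, on each of which $|x-z_0|^2$ varies by at most $h^2$. On these cells $Q_a\le6h^2$. The values of $a$ sum to at most 2, so the total number of cells is at most $Ch^{-d}(1+12/h)$. ∎

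THEOREM 2.1. *For every $\mu$ and every integer $m\ge1$, there is a finite convex combination $\delta_m$ of histogram kernels, each with at most $m^d$ cells, whose bias function satisfies*

$$\|B_m\|_{L^p(\mu)}\le C_p\,m^{-2}\quad\text{for all }1\le p<\infty,\qquad\sup_KB_m\le C\,m^{-2d/(d+1)}.\tag{2.2}$$

*The constants do not depend on $\mu$.*

PROOF. It is enough to obtain (2.2) with at most $C_0m^d$ cells. One then replaces $m$ by the integer part of $mC_0^{-1/d}$. If this is zero, one uses a single cell, for which $B\le6$.

Suppose first that $K$ is finite. Put $h_j=(j+1)^2/m$ for $j\ge0$, and $\kappa=m^{-d/(d+1)}$. Let $\mathcal W$ be the set of functions $w$ on $K$ such that

$$0\le w\le2\kappa^2,\qquad\|w\|_{L^p(\mu)}\le2m^{-2}\sum_{j\ge0}(j+1)^42^{-j/p}\quad(1\le p<\infty).$$

This set is compact and convex. We claim that, whenever $g:K\to R^d$ and $H:K\to[0,1]$ satisfy $|g|\le H$, there are a partition $\mathcal P$ with at most $C_0m^d$ cells and a $w\in\mathcal W$ such that

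$$\int(g\cdot D_{\mathcal P}+HS_{\mathcal P})\,d\mu\le12\int Hw\,d\mu.\tag{2.3}$$

The left side of (2.3) equals

$$\sum_{A\in\mathcal P}\frac1{\mu(A)}\int_A\int_A\{g(x)\cdot(y-x)+H(x)|y-x|^2\}\,d\mu(y)\,d\mu(x).\tag{2.4}$$

List the points of $K$ in nonincreasing order of $H$. Let $F_j$ be the longest initial segment of the list with mass at most $2^{-j}$, so that $F_0=K$, and let $G_j=F_j\setminus F_{j+1}$. If $G_j$ is not empty, let $H_j$ be the value of $H$ at its first point. The initial segment ending at that point lies in $F_j$ and has mass greater than $2^{-j-1}$. Therefore

$$H\le H_j\ \text{ on }G_j,\qquad H_j\,\mu(G_j)\le2^{-j}H_j\le2\int_{F_j}H\,d\mu.\tag{2.5}$$

Let $J$ be the largest integer with $\sum_{j<J}h_j^2\le\kappa^2$. For $j<J$ we have $h_j\le1$, and we divide $G_j$ by Lemma 2.1(i) with $h=h_j$ and $e=g/H_j$ (where $0/0=0$). On these cells the integrand of (2.4) is at most $H_jQ(x,y)$. By symmetrizing in $x$ and $y$ and using (2.5), we see that they contribute at most

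$$\tfrac18h_j^2H_j\,\mu(G_j)\le\tfrac14h_j^2\int_{F_j}H\,d\mu.$$

We divide the remaining set $F_J$ by Lemma 2.1(ii) with $h=\kappa$ and $e=g/H$. Here the integrand is $H(x)Q(x,y)$, and the contribution is at most $12\kappa^2\int_{F_J}H\,d\mu$. The number of cells used is at most

$$C\sum_{j\ge0}h_j^{-d}+C\kappa^{-d-1}\le C_0m^d.$$

Thus (2.3) holds with

$$w=\sum_{j<J}h_j^2I_{F_j}+\kappa^2I_{F_J}.$$

Clearly $w\le2\kappa^2$. Since $\kappa^2<\sum_{j\le J}h_j^2$ and the $F_j$ decrease, we also have $w\le2\sum_{j\le J}h_j^2I_{F_j}$. As $\mu(F_j)\le2^{-j}$, it follows that $w\in\mathcal W$. This proves the claim.

Now let $\pi$ range over the probability vectors on the finitely many partitions of $K$ with at most $C_0m^d$ cells. Let $D_\pi,S_\pi,B_\pi$ belong to the kernel $\sum\pi_{\mathcal P}\delta_{\mathcal P}$. The expression

$$\int(g\cdot D_\pi+HS_\pi-12Hw)\,d\mu$$

is affine in $(\pi,w)$ and affine in $(g,H)$, and both pairs range over compact convex sets of finite dimension. By (2.3) and von Neumann's minimax theorem, some single pair $(\pi,w)$ makes it nonpositive for all $(g,H)$. Take $H=I_{\{x\}}$ and $g=HD_\pi/|D_\pi|$. This gives $B_\pi(x)\le12w(x)$ for every $x\in K$, and (2.2) follows.

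For general $\mu$, choose a maximal $m^{-2}$-separated subset $K'$ of $K$. Let $q(x)$ be the point of $K'$ nearest to $x$, with ties broken in a fixed order. Then $|q(x)-x|\le m^{-2}$. Each fiber of $q$ has positive measure, because it contains a nonempty relatively open subset of $K$. Apply the finite case to the image of $\mu$ under $q$, obtaining a bias function $B'$, and pull the partitions back by $q$. Replacing $x,y$ by $q(x),q(y)$ changes $y-x$ by at most $2m^{-2}$ and $|y-x|^2$ by at most $8m^{-2}$. Hence $B_m\le B'\circ q+10m^{-2}$, which gives (2.2). ∎

REMARK 2.1. Averaging histograms to cancel the linear term of the bias is due to Scott (1985), who used shifted grids. Arlot and Genuer (2014) and Mourtada, Gaïffas and Scornet (2020) obtain the same effect for random partitions of a cube. These results require a uniform or smooth underlying measure, and they hold away from the boundary. Over the whole cube, the bound of the last paper for a $C^2$ regression function is $n^{-3/(3+d)}$. Theorem 2.1 removes both restrictions, at the price of irregular cells which depend on $\mu$.

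REMARK 2.2. We know of three related constructions for arbitrary measures. The Bernstein–Durrmeyer kernel is nonnegative and symmetric, and it is of second order for Lebesgue measure on a simplex (Derriennic (1985)). Berdysheva and Jetter (2010) extended it to general $\mu$, but the bounds known to us in that generality are of first order (Berdysheva and Li (2014)). The dual quantization of Pagès and Wilbertz (2012) is positive and of second order, but it uses values of $f$ at nodes and does not preserve $\mu$. Kartowsky and Tal (2017) show that a single partition with $N$ cells can keep the loss in one functional, the mutual information of a channel with $d+1$ inputs, to $O(N^{-2/d})$.

The substitution $z=3x-e(x)$ in Lemma 2.1 is the one used by Minty (1962) for monotone maps, and Dudley (1974) used a similar device for convex sets. Here no monotonicity of $e$ is needed.

**3. Sequences of positive type.** From now on kernels on $\Omega$, and their functions $D$, $S$ and $B$, are taken with respect to Lebesgue measure. Thus $\delta_{\mathcal P}(x,y)=\sum I_A(x)I_A(y)/|A|$. The following is Definition 2.2 of SW, with $\Omega$ in place of $R^d$.

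DEFINITION 3.1. A sequence of kernels $\delta_m\ge0$ on $\Omega\times\Omega$ is of *positive type at $x$* if

(i) $\int\delta_m(x,y)\,dy=1$,

(ii) $\sup_{r>0}r\int_{|y-x|>r}\delta_m(x,y)\,dy=O(m^{-1})$,

(iii) $\|\delta_m(x,\cdot)\|_\infty=O(m^d)$,

(iv) $\sup\{\delta_m(x,y):|y-x|>\eta\}\to0$ for each $\eta>0$.

Theorem 2.1 gives (ii) and (iii) only on average over $x$. To obtain them at individual points, we move the partitions by a random diffeomorphism.

LEMMA 3.1. *Let $\tau(x)=x+\xi(x)$, where $\xi\in C^2(R^d,R^d)$ vanishes off $\Omega$ and has first and second derivatives of norm at most $1/2$. Then $\tau$ maps $\Omega$ one-to-one onto itself. If $\mathcal P$ is a finite partition of $\Omega$ into cells of positive measure and $\mathcal P^\tau=\{\tau^{-1}A:A\in\mathcal P\}$, then*

$$\delta_{\mathcal P^\tau}(x,y)\le C\delta_{\mathcal P}(\tau x,\tau y),\qquad S_{\mathcal P^\tau}(x)\le CS_{\mathcal P}(\tau x),$$

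$$|D_{\mathcal P^\tau}(x)-\tau'(x)^{-1}D_{\mathcal P}(\tau x)|\le CS_{\mathcal P}(\tau x).$$

PROOF. Since $\xi$ is a contraction, $\tau$ is a diffeomorphism of $R^d$. It fixes each point outside $\Omega$, so $\tau\Omega=\Omega$. The inverse $\psi$ has first and second derivatives bounded by $C$. Its Jacobian $\rho$ lies between $c$ and $C$ and has Lipschitz constant at most $C$. The first two inequalities follow by a change of variables.

For the third, let $s=\tau x$, let $A$ be the cell containing $s$, and let $\bar\rho$ be the mean of $\rho$ over $A$. Then

$$D_{\mathcal P^\tau}(x)=\frac1{|A|}\int_A\frac{\rho(t)}{\bar\rho}\,(\psi(t)-\psi(s))\,dt.$$

Here

$$|\rho(t)/\bar\rho-1|\le C\{|t-s|+S_{\mathcal P}(s)^{1/2}\},\qquad|\psi(t)-\psi(s)|\le C|t-s|.$$

Replacing $\rho(t)/\bar\rho$ by 1 therefore causes an error of at most $CS_{\mathcal P}(s)$. By Taylor's formula, so does replacing $\psi(t)-\psi(s)$ by $\psi'(s)(t-s)$. What remains is $\tau'(x)^{-1}D_{\mathcal P}(s)$. ∎

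THEOREM 3.1. *For every $\Omega$ there is a sequence of bounded symmetric kernels $\delta_m$, each an average of histogram kernels with at most $m^d$ cells, such that*

(a) $\|B_m\|_{L^p(\Omega)}\le C_p|\Omega|^{1/p}m^{-2}$ *for all $1\le p<\infty$;*

(b) $\sup_\Omega B_m\le Cm^{-2d/(d+1)}$;

(c) *at each interior point $x$ of $\Omega$, the sequence is of positive type and $B_m(x)=O(m^{-2})$.*

*In particular, every bounded open set carries a delta sequence of positive type whose $L^2$ bias is of second order.*

PROOF. Apply Theorem 2.1 to normalized Lebesgue measure on $\Omega$, and intersect the cells with $\Omega$. This gives kernels $\delta_m^0=\sum\pi_{\mathcal P}\delta_{\mathcal P}$ whose bias functions $B_m^0$ satisfy (a) and (b). If $\Omega$ has no interior, we are done.

Otherwise, enumerate the open balls with rational center and radius which lie in $\Omega$. For the $k$th ball choose $\chi_k\in C^\infty(R^d)$, positive on the ball and zero elsewhere. Take these functions so small that $\sum_k\|\chi_k\|_{C^2}\le1/2$. Let $U_1,U_2,\dots$ be independent and uniform on the unit ball, and define

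$$\tau(x)=x+\sum_k\chi_k(x)U_k,\qquad\delta_m=E\sum_{\mathcal P}\pi_{\mathcal P}\,\delta_{\mathcal P^\tau}.$$

Lemma 3.1 applies to every realization of $\tau$. The matrix $\tau'(x)^{-1}$ does not depend on $\mathcal P$, so the cancellation among the $D_{\mathcal P}$ is preserved. We obtain

$$B_m(x)\le C\,E\,B_m^0(\tau x),\qquad\delta_m(x,y)\le C\,E\,\delta_m^0(\tau x,\tau y).\tag{3.1}$$

Hence $\delta_m$ is bounded and (b) holds. Since the Jacobian of $\tau$ is bounded below, (a) holds as well.

Let $x$ be an interior point and $\eta>0$. Choose $k$ so that $\chi_k(x)>0$ and $\chi_k(y)=0$ for $|y-x|>\eta$. Given all the $U_l$ with $l\ne k$, the point $\tau x$ is uniform on a ball of radius $\chi_k(x)$ contained in $\Omega$. Its conditional density is therefore bounded by a number $\beta$ which does not depend on $m$. By (3.1) and (2.1),

$$B_m(x)\le C\beta\int_\Omega B_m^0(s)\,ds=O(m^{-2}),\qquad\delta_m(x,x)\le C\beta\int_\Omega\delta_m^0(s,s)\,ds\le C\beta m^d.$$

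Conditions (i) and (iii) now follow from (2.1). Condition (ii) holds because its left side is at most $S_m(x)^{1/2}$.

Finally, if $|y-x|>\eta$, then $\tau y$ does not depend on $U_k$, and $|\tau x-\tau y|>\eta/2$. By (3.1) and the symmetry of $\delta_m^0$,

$$\delta_m(x,y)\le C\beta\sup_{t\in\Omega}\int_{|s-t|>\eta/2}\delta_m^0(t,s)\,ds\le4C\beta\eta^{-2}\sup_\Omega B_m^0.$$

The right side does not depend on $y$ and tends to zero. This is (iv). ∎

REMARK 3.1. Note 2.1 of SW allows the constants in (ii) and (iii) to depend on $x$. This freedom is necessary for (a), even when $\Omega=(0,\ell)^d$. Suppose that (i) holds and that those constants are uniform in $x$. Then there are $a,b>0$ such that, for large $m$, $\delta_m(x,\cdot)$ puts mass at least $1/2$ within distance $a/m$ of $x$, and mass at most $1/4$ on the part of that ball where $y_1<b/m$. Thus $\int y_1\delta_m(x,y)\,dy\ge b/(4m)$. It follows that $B_m\ge b/(8m)$ on the strip $x_1<b/(8m)$, so $\|B_m\|_2$ is at least of order $m^{-3/2}$.

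**4. Lower bounds for the bias.** In this section $\delta$ is any nonnegative kernel on $\Omega\times\Omega$, not necessarily symmetric or normalized. We assume only that, for a real number $m\ge1$,

$$\int_\Omega v(x)\,dx\le m^d,\qquad\text{where }v(x)=\int_\Omega\delta^2(x,y)\,dy.\tag{4.1}$$

The kernels of Theorem 3.1 satisfy (4.1). The first bound is the classical argument of Korovkin (1960), and it shows that the exponent in (a) is exact for every $\Omega$.

THEOREM 4.1. *Under (4.1), $B\ge c|\Omega|^{2/d}m^{-2}$ on a set of measure at least $|\Omega|/2$.*

PROOF. If $B(x)\le1/4$, then $\delta(x,\cdot)$ has mass at least $3/4$. At most $1/4$ of this mass lies farther than $2B(x)^{1/2}$ from $x$. Schwarz's inequality gives $1/4\le Cv(x)B(x)^{d/2}$. Hence $B\ge\min\{1/4,\,cv^{-2/d}\}$. By (4.1), $v\le2m^d/|\Omega|$ on at least half of $\Omega$, and the result follows because $|\Omega|\le C$. ∎

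The next result shows that the exponent in (b) is also exact.

THEOREM 4.2. (i) *For each $m\ge1$ there is a finite union of open balls $\Omega$ on which every kernel satisfying (4.1) has $\|B\|_\infty\ge cm^{-2d/(d+1)}$.*

(ii) *There is a single open set $\Omega$ on which no sequence of kernels satisfying (4.1) for $m=1,2,\dots$ has $\|B_m\|_\infty=O(m^{-a})$ with $a>2d/(d+1)$.*

PROOF. Let $0<h\le1/4$. Take spheres about the origin whose radii run through $[1/4,1/2]$ in steps of $h^2$, and choose a maximal $h$-separated set on each. This gives points $z_1,\dots,z_N$ with $N\ge ch^{-d-1}$, which we number in order of nondecreasing norm. With $\theta_j=z_j/|z_j|$,

$$\theta_j\cdot(z_j-z_i)\ge h^2\qquad(i<j).\tag{4.2}$$

Indeed, on a common sphere the left side equals $|z_j-z_i|^2/(2|z_j|)$, and otherwise it is at least $|z_j|-|z_i|$.

Let $V_j$ be an open ball about $z_j$ of radius at most $h^2/4$. Let the radii decrease so quickly that

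$$\sum_{i>j}|V_i|\le h^4|V_j|,\tag{4.3}$$

and let $\Omega$ be the union of these disjoint balls.

Suppose that $x\in V_j$ and $B(x)\le h^2/8$. Let $\alpha_-,\alpha_0,\alpha_+$ be the masses which $\delta(x,\cdot)$ gives to the earlier balls, to $V_j$, and to the later balls. On these three sets $\theta_j\cdot(y-x)$ is at most $-h^2/2$ (by (4.2)), $h^2/2$ and $2$ respectively. Therefore

$$-h^2/8\le\theta_j\cdot D(x)\le-\tfrac12h^2\alpha_-+\tfrac12h^2\alpha_0+2\alpha_+.$$

Since $\alpha_-+\alpha_0+\alpha_+\ge3/4$, this gives

$$\tfrac12\le2\alpha_0+5h^{-2}\alpha_+\le7\{v(x)|V_j|\}^{1/2},$$

where the last step uses Schwarz's inequality and (4.3). Consequently, if $B\le h^2/8$ almost everywhere, then

$$m^d\ge\int_\Omega v\,dx\ge N/196\ge ch^{-d-1}.$$

This is false when $h$ is a sufficiently small constant multiple of $m^{-d/(d+1)}$, which proves (i).

For (ii), carry out the construction for each $k\ge2$ with $h=h_k=2^{-k^2}$, using only spheres with radii in $[\tfrac12-2^{-k},\ \tfrac12-\tfrac342^{-k}]$. The $k$th shell contains $N_k\ge c2^{-k}h_k^{-d-1}$ points. Number the points of all shells together in order of nondecreasing norm. Choose the balls so that the bound on the radius and (4.3) hold with $h=h_k$ whenever $z_j$ is in the $k$th shell.

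The balls of earlier shells lie in $\{|y|\le|z_j|-h_k^2\}$. Hence the preceding argument applies to each ball of the $k$th shell, and $\|B_m\|_\infty\ge h_k^2/8$ whenever $m^d<N_k/196$. Let $m_k$ be the largest such integer. Since $2^{-k}=h_k^{1/k}$, we get $\|B_{m_k}\|_\infty\ge m_k^{-2d/(d+1)-o(1)}$. ∎

REMARK 4.1. An ordinary histogram has uniform bias $O(m^{-1})$. By Theorems 3.1 and 4.2, averaging improves this order for all $\Omega$ exactly when $d\ge2$. In $L^p$ with $p<\infty$, it improves the order in every dimension.

**5. Rates of convergence of $\hat f$.** Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\Omega$, and put $M(x)=E[(\hat f(x)-f(x))^2]$. In Theorems 5.1 and 5.2, $\hat f$ is formed with the kernels of Theorem 3.1. By symmetry and (2.1), it is then a probability density on $\Omega$ for every sample.

DEFINITION 5.1. For $0<\gamma\le2$, we write $f\in\mathcal H(\gamma,L)$ if $|f|\le L$ on $\Omega$ and, for each $x\in\Omega$, there is a vector $a(x)$ with $|a(x)|\le L$ such that

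$$|f(y)-f(x)-a(x)\cdot(y-x)|\le L|y-x|^\gamma\qquad\text{for all }y\in\Omega.$$

The restriction of any $C^2(R^d)$ function belongs to $\mathcal H(2,L)$ for some $L$. The condition is imposed also when $x$ and $y$ lie in different components of $\Omega$.

THEOREM 5.1. *If $m\to\infty$ and $m^d/n\to0$, then $E\int|\hat f-f|\,dx\to0$ for every density $f$ on $\Omega$. If $f$ is uniformly continuous on $\Omega$, then also $E\hat f\to f$ uniformly on $\Omega$.*

PROOF. The second assertion follows from Theorem 3.1(b), since $\int_{|y-x|>\eta}\delta_m(x,y)\,dy\le\eta^{-2}B_m(x)$. The operators with kernels $\delta_m$ are contractions of $L^1(\Omega)$, and uniformly continuous functions are dense there. Thus $E\hat f\to f$ in $L^1$ for every $f$.

For a single histogram with at most $m^d$ cells,

$$E\int|\hat f-E\hat f|\,dx\le\sum_A\{P(X_1\in A)/n\}^{1/2}\le(m^d/n)^{1/2}.$$

By convexity, the same bound holds for an average of histograms. ∎

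THEOREM 5.2. *Let $f\in\mathcal H(\gamma,L)$, $0<\gamma\le2$, and $m=\lceil n^{1/(2\gamma+d)}\rceil$. Then, for all $n$,*

$$\int_\Omega M(x)\,dx\le CL^2|\Omega|\,n^{-2\gamma/(2\gamma+d)}.$$

*Moreover, $M(x)=O(n^{-2\gamma/(2\gamma+d)})$ at each interior point $x$ of $\Omega$.*

PROOF. By Jensen's inequality and the bound $B_m\le6$,

$$|E\hat f(x)-f(x)|\le L\{|D_m(x)|+S_m(x)^{\gamma/2}\}\le CL\,B_m(x)^{\gamma/2}.$$

By (2.1), $\operatorname{Var}\hat f(x)\le L\delta_m(x,x)/n$. The pointwise assertion now follows from Theorem 3.1(c). Integrating, and using Hölder's inequality and Theorem 3.1(a) with $p=2$, we obtain

$$\int_\Omega M\,dx\le CL^2|\Omega|m^{-2\gamma}+Lm^d/n.$$

Since $f$ is a density, $L|\Omega|\ge1$, and the result follows. ∎

Further smoothness of $f$ cannot improve the rate for $\gamma=2$.

THEOREM 5.3. *For every $\Omega$ there are $d+2$ densities, each a polynomial of degree at most two on $\Omega$, such that any estimator (1.1) with a nonnegative kernel has $\int_\Omega M\,dx\ge c_\Omega n^{-4/(4+d)}$ for at least one of them.*

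PROOF. Take the densities proportional to $1$, to $2+y_i$ $(1\le i\le d)$, and to $1+|y|^2$. Let $R$ be the largest of the $d+2$ risks. We may assume that $R\le1$.

Expanding $y-x$ and $|y-x|^2$ shows that $B(x)$ is at most $C_\Omega$ times the sum of the absolute biases at $x$. Thus $\int B^2\,dx\le C_\Omega R$. Under the uniform density,

$$v(x)/|\Omega|=n\operatorname{Var}\hat f(x)+(E\hat f(x))^2,$$

so $\int v\,dx\le C_\Omega(nR+1)$. Theorem 4.1 now gives $R\ge c_\Omega(nR+1)^{-4/d}$, which implies the assertion. ∎

REMARK 5.1. Theorem 5.3 is the form, for a general set, of the familiar limit on nonnegative kernels (see Terrell and Scott (1980)). The new point is that this limit is attained on every bounded set. On an interval, a linear estimator which is a density and has second order bias up to the boundary is given by the Bernstein–Durrmeyer kernel (Ciesielski (1988)). For complicated domains, Bertin and Klutchnikoff (2026) study pointwise risk by local polynomial methods, whose kernels change sign.

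If negative values are allowed, the integrated rate of Theorem 5.2 is easily reached by projection on piecewise linear functions. The estimate can then be made a density by a nonlinear correction (Gajek (1986)). Theorem 5.2 shows that, for $\gamma\le2$, no irregularity of $\Omega$ makes either negative values or nonlinearity necessary.

A CONCLUDING REMARK. Since Theorem 2.1 allows discrete measures, it applies to regression with an arbitrary design. Let $x_1,\dots,x_n$ be any points of the unit ball. Let $Y_i=r(x_i)+\epsilon_i$, where $r\in\mathcal H(2,L)$ on the design and the errors are uncorrelated, with mean zero and variance at most $\sigma^2$. Take $\mu$ to be the empirical measure of the design, $m=\lceil n^{1/(4+d)}\rceil$, and $W_{ij}=\delta_m(x_i,x_j)/n$.

The matrix $W$ depends only on the design, and it is nonnegative, symmetric and doubly stochastic. By (2.1), $\sum_{i,j}W_{ij}^2\le m^d$. Hence (2.2) gives

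$$\frac1n\sum_iE\Big(\sum_jW_{ij}Y_j-r(x_i)\Big)^2\le CL^2m^{-4}+\sigma^2m^d/n\le C(L^2+\sigma^2)\,n^{-4/(4+d)}.$$

The usual remedy for the bias caused by an irregular design is local linear fitting (Fan (1992)), which uses weights of both signs. For the average risk over the design points, nonnegative weights attain the second order rate for every design.

## REFERENCES

ARLOT, S. and GENUER, R. (2014). Analysis of purely random forests bias. arXiv:1407.3939.

BERDYSHEVA, E. E. and JETTER, K. (2010). Multivariate Bernstein–Durrmeyer operators with arbitrary weight functions. *J. Approx. Theory* **162** 576–598.

BERDYSHEVA, E. E. and LI, B.-Z. (2014). On $L^p$-convergence of Bernstein–Durrmeyer operators with respect to arbitrary measure. *Publ. Inst. Math. (Beograd)* **96** 23–29.

BERTIN, K. and KLUTCHNIKOFF, N. (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.

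CACOULLOS, T. (1966). Estimation of a multivariate density. *Ann. Inst. Statist. Math.* **18** 179–189.

CIESIELSKI, Z. (1988). Nonparametric polynomial density estimation. *Probab. Math. Statist.* **9** 1–10.

DERRIENNIC, M.-M. (1985). On multivariate approximation by Bernstein-type polynomials. *J. Approx. Theory* **45** 155–166.

DUDLEY, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10** 227–236.

FAN, J. (1992). Design-adaptive nonparametric regression. *J. Amer. Statist. Assoc.* **87** 998–1004.

GAJEK, L. (1986). On improving density estimators which are not bona fide functions. *Ann. Statist.* **14** 1612–1618.

KARTOWSKY, A. and TAL, I. (2017). Greedy-merge degrading has optimal power-law. arXiv:1701.02119.

KOROVKIN, P. P. (1960). *Linear Operators and Approximation Theory.* Hindustan, Delhi.

MINTY, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** 341–346.

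MOURTADA, J., GAÏFFAS, S. and SCORNET, E. (2020). Minimax optimal rates for Mondrian trees and forests. *Ann. Statist.* **48** 2253–2276.

PAGÈS, G. and WILBERTZ, B. (2012). Intrinsic stationarity for vector quantization: foundation of dual quantization. *SIAM J. Numer. Anal.* **50** 747–780.

SCOTT, D. W. (1985). Averaged shifted histograms: effective nonparametric density estimators in several dimensions. *Ann. Statist.* **13** 1024–1040.

SUSARLA, V. and WALTER, G. (1981). Estimation of a multivariate density function using delta sequences. *Ann. Statist.* **9** 347–355.

TERRELL, G. R. and SCOTT, D. W. (1980). On improving convergence rates for nonnegative kernel density estimators. *Ann. Statist.* **8** 1160–1163.

WALTER, G. and BLUM, J. (1979). Probability density estimation using delta sequences. *Ann. Statist.* **7** 328–340.
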